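\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{url}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PSD}[1]{\mathbb{S}^{#1}_+}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\fr}{fr}

\begin{document}
\mainmatter
\title{Mixed-integer conic representability of sets of natural numbers: periods and a hierarchy of cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mixed-integer conic representability}
\institute{}

\maketitle

\begin{abstract}
We study which sets of natural numbers have mixed-integer conic formulations with rational data. Rational polyhedra give only eventually periodic sets, and an example of Lubin, Zadik and Vielma shows that rational second-order cone constraints give more. We determine how far this example can be pushed. The densities of the sets with rational mixed-integer second-order cone formulations are exactly the Kontsevich--Zagier periods in $[0,1]$, and convex semialgebraic sets defined over the rationals give no further densities. The main step is that every positive period is the volume of a convex body with a rational second-order cone extended formulation. The sets themselves do depend on the cones. For each $r\ge2$ we construct a set that has a rational formulation by $r\times r$ semidefinite constraints but none by smaller ones, and we construct a set that has a convex semialgebraic formulation but no semidefinite one. These lower bounds allow real data, any number of integer variables, and errors on a set of density zero.
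\end{abstract}

\section{Introduction}

The theorem of Jeroslow and Lowe~\cite{JL} implies that a set of natural numbers with a rational mixed-integer linear programming (MILP) formulation is eventually periodic. Lubin, Zadik and Vielma~\cite{LZV} took the natural numbers as a test case for mixed-integer convex programming (MICP) and reached the same conclusion under a rationality condition on the unbounded directions of the integer variables. In both cases the represented set has rational density. They also considered a more obvious notion of rationality, in which the constraints are second-order cone, semidefinite or polynomial constraints with \textit{rational data}. They set it aside because of an example~\cite[Example 2]{LZV}: two rational second-order cone constraints describe a strip of slope $\sqrt2$ whose integer points project to a set with density in $\Q(\sqrt2)\setminus\Q$ and with no infinite arithmetic progression.

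Conic constraints with rational data are, however, the input that a mixed-integer conic solver receives~\cite{LYBV}. In this work we ask how far the resulting sets can be from periodic, and whether the choice of cones matters. To our knowledge neither question has been answered. The subsequent papers~\cite{LVZ,ZLV} develop the theory for general convex sets, and Xu, Wei and Yu~\cite{XWY} recently proved, with no rationality assumption, that compact MICP representable sets are finite unions of compact convex sets. These results do not distinguish one family of cones from another. Without integer variables, the families have been separated by Fawzi~\cite{Fawzi}, Averkov~\cite{Averkov}, Saunderson~\cite{Saunderson} and Scheiderer~\cite{Sch18}. Their obstructions concern the boundary of a convex set, so they do not apply directly to a set of natural numbers, whose convex subsets are points and whose finite subsets all have rational MILP formulations.

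In Section~\ref{sec:structure} we set up our main tool, which recovers bounded convex sets from a formulation of a set of natural numbers while keeping track of the cones and the data. In Section~\ref{sec:hierarchy} we use it to transfer the separations above to the natural numbers. We obtain, for example, a set with a rational formulation by $3\times3$ semidefinite constraints that differs from every mixed-integer second-order cone representable subset of $\N$ on a set of positive upper density. In Section~\ref{sec:densities} we prove that the densities attained with rational second-order cone data are exactly the periods of Kontsevich and Zagier~\cite{KZ} that lie in $[0,1]$, such as $\pi/4$, $\log2$ and $\zeta(3)-1$. Semidefinite and convex semialgebraic constraints with rational data therefore give new sets but no new densities. The construction strengthens a theorem of Viu-Sos~\cite{ViuSos}, by which every positive period is the volume of a compact semialgebraic set. We show that this set can be taken convex, and even second-order cone representable over $\Q$.

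\section{Preliminaries}

Let $\N=\{0,1,2,\ldots\}$. The density of $S\subseteq\N$ is $\dens(S)=\lim_{N\to\infty}|S\cap[0,N)|/N$, when the limit exists. For $S,T\subseteq\N$ we write $S\approx T$ if their symmetric difference has density zero. We write $\fr(\cdot)$ for the coordinatewise fractional part and $\norm{\cdot}$ for the Euclidean norm. A convex body is a compact convex set with nonempty interior. The space $\R^0$ is a point of volume one.

A set is \textit{$\Q$-semialgebraic} if it is a Boolean combination of solution sets of polynomial inequalities with rational coefficients. By the Tarski--Seidenberg theorem, this includes every set defined by a first-order formula over the reals with algebraic parameters. A $\Q$-semialgebraic singleton has algebraic coordinates.

\begin{definition}[\cite{LZV}]
A closed convex set $M\subseteq\R^{1+p+d}$ is an \textbf{MICP formulation} of $S\subseteq\N$ if
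$S=\set{x\in\R: (x,y,z)\in M\text{ for some }y\in\R^p,\ z\in\Z^d}$.
\end{definition}

\begin{definition}
Let $\cK$ be a family of closed convex cones, and let $K$ range over finite products of members of $\cK\cup\{\R_+\}$. A \textbf{$\cK$-set} is a set of the form $\set{w:\exists y,\ A(w,y)-b\in K}$, where $A$ is a matrix, $b$ is a vector and all variables are continuous. A \textbf{$\cK$-formulation} is an MICP formulation of the form $M=\set{(x,y,z):A(x,y,z)-b\in K}$. The entries of $A$ and $b$ are the \textbf{data}, which are real unless stated otherwise. We call a $\cK$-set or $\cK$-formulation \textbf{rational} if its data can be taken rational.
\end{definition}

Thus ``rational'' always refers to the data, and not to the condition on unbounded directions in~\cite{LZV,LVZ}. Let $\cL_n=\set{(t,w)\in\R^n:\norm{w}\le t}$, and let $\PSD{r}$ be the cone of $r\times r$ positive semidefinite matrices. For $\cK=\{\cL_3\}$ we speak of \textit{SOC sets} and \textit{MISOCP formulations}. Every $\cL_n$ is a rational SOC set, and $\cL_3$ is isomorphic over $\Q$ to $\PSD{2}=\set{(a,b,c):a,c\ge0,\ b^2\le ac}$; see~\cite{BTN}.

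The following standard facts are proved in the appendix.

\begin{lemma}\label{lem:operations}
The class of $\cK$-sets is closed under products, finite intersections, affine images and affine preimages. If $W,W_1,\ldots,W_m$ are nonempty bounded $\cK$-sets, then $\conv\left(\bigcup_iW_i\right)$ and $\hat W=\set{(tw,t):w\in W,\ t\ge0}$ are $\cK$-sets, the latter with $b=0$. These operations preserve rational (algebraic) data, provided the affine maps have rational (algebraic) coefficients.
\end{lemma}

\subsection{Second-order cone constraints with rational data}

An \textit{SOC function} is a real function on a box with rational vertices whose epigraph is a rational SOC set. Rational affine functions and their squares are SOC functions. The class is closed under sums, nonnegative rational multiples, finite maxima, rational affine substitutions, and partial minimization when the minimum is attained.

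Our constructions start from the next lemma. Its proof is a moment relaxation in the sense of Lasserre~\cite{Lasserre}, with the separation of variables that Scheiderer~\cite{Sch21} used for planar convex sets. We give it because we need rational data.

\begin{lemma}\label{lem:power}
For $m\ge2$ and $\sigma=\pm1$, the polynomial $f(s)=\binom m2s^2+\sigma s^m$ is an SOC function on $[-1,1]$.
\end{lemma}
\begin{proof}
We have $s^m-a^m-ma^{m-1}(s-a)=(s-a)^2\sum_{i+j=m-2}(j+1)s^ia^j$, and the coefficients $j+1$ sum to $\binom m2$. Hence
\begin{equation}\label{eq:taylor}
f(s)-f(a)-f'(a)(s-a)=\sum_{\substack{i+j=m-2\\ \eta=\pm1}}\frac{j+1}{2}(1+\sigma\eta a^j)(1+\eta s^i)(s-a)^2.
\end{equation}
Let $E$ be the set of $(a,t)\in[-1,1]\times\R$ for which there is a linear functional $L$ on the polynomials in $s$ of degree at most $m$ such that $L(1)=1$, $L(s)=a$, $L(f)\le t$ and
\[
\begin{bmatrix}L(g)&L(gs)\\L(gs)&L(gs^2)\end{bmatrix}\in\PSD{2}\qquad\text{for } g=1\pm s^i,\quad 0\le i\le m-2.
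\]
This is a rational SOC set, with the values $L(s^i)$ as auxiliary variables. Taking $L$ to be evaluation at $a$ shows that $E$ contains the epigraph of $f$. Conversely, the matrix conditions give $L(g\cdot(s-a)^2)\ge0$. Applying $L$ to~\eqref{eq:taylor} then gives $t\ge L(f)\ge f(a)$ for every $(a,t)\in E$.\qed
\end{proof}

A first consequence, proved in the appendix, is that the number $\sqrt2$ plays no special role in the example of~\cite{LZV}.

\begin{lemma}\label{lem:algebraic}
If $\cL_3\in\cK$, then a $\cK$-set or $\cK$-formulation with real algebraic data can be made rational by adding continuous variables and constraints.
\end{lemma}

\section{From formulations to cut-and-project sets}\label{sec:structure}

The set in that example belongs to a class familiar from the theory of quasicrystals~\cite{Meyer}.

\begin{definition}
A vector $\alpha\in\R^k$ is \textbf{generic} if $1,\alpha_1,\ldots,\alpha_k$ are linearly independent over $\Q$. For generic $\alpha$ and bounded $W\subseteq\R^k$, the \textbf{cut-and-project set} with window $W$ is
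\[
\cut(\alpha,W)=\set{n\in\N: n\alpha-u\in W\text{ for some }u\in\Z^k}.
\]
We allow $k=0$, in which case a nonempty window gives $\N$.
\end{definition}

Weyl's theorem~\cite{KN} states that if $\theta\in\R^\ell$ is generic, $b\in\R^\ell$ and $\Omega\subseteq[0,1]^\ell$ is Jordan measurable, then
\begin{equation}\label{eq:weyl}
\dens\set{m\in\N:\fr(b+m\theta)\in\Omega}=\vol(\Omega).
\end{equation}
Consequently $\dens(\cut(\alpha,W))\le\vol(W)$ for bounded Jordan measurable $W$, with equality if $W\subseteq[0,1]^k$. Bounded convex sets are Jordan measurable.

If $W$ is a $\cK$-set, then $\cut(\alpha,W)$ has the $\cK$-formulation
\begin{equation}\label{eq:form}
x=z_0\ge0,\qquad x\alpha-u\in W,\qquad (z_0,u)\in\Z^{1+k}.
\end{equation}
By Lemma~\ref{lem:algebraic} it can be made rational if $\cL_3\in\cK$, $W$ is a rational $\cK$-set and $\alpha$ is algebraic. In all our examples $\alpha$ is the vector $\gamma_k=(\sqrt2,\sqrt3,\sqrt5,\ldots)\in\R^k$ of square roots of the first $k$ primes, which is generic.

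Our tool for proving upper limits on representability reverses this construction. We say that a set is \textit{derived} from $M$ if it is obtained from $M$ by finitely many affine images, affine preimages and intersections with polyhedra. It is \textit{algebraically derived} if all these maps and polyhedra have algebraic coefficients. We prove Lemma~\ref{lem:technical} in Section~\ref{sec:proof} and deduce Lemma~\ref{lem:torus} from it in the appendix.

\begin{lemma}\label{lem:technical}
If $M$ is an MICP formulation of $S\subseteq\N$, then
\begin{equation}\label{eq:union}
S\approx\bigcup\nolimits_{j=1}^J\left(a_j+q_j\cut(\alpha^j,W_j)\right)
\end{equation}
for some $J,a_j\in\N$, positive integers $q_j$, generic vectors $\alpha^j$ and nonempty bounded convex sets $W_j$ derived from $M$. If $M$ is $\Q$-semialgebraic, the $\alpha^j$ can be taken algebraic and the $W_j$ algebraically derived.
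\end{lemma}

\begin{lemma}\label{lem:torus}
Let $M$ be an MICP formulation of $S\subseteq\N$ and let $\alpha\in\R^k$ be generic, with $k\ge0$. There are a generic $\theta\in\R^\ell$ whose first $k$ coordinates are $\alpha$, an integer $q\ge1$ and sets $\Omega_0,\ldots,\Omega_{q-1}\subseteq[0,1]^\ell$ such that
\[
\set{m\in\N:a+qm\in S}\approx\set{m\in\N:\fr(m\theta)\in\Omega_a}\qquad(0\le a<q).
\]
Each $\Omega_a$ is a finite union of convex sets derived from $M$, and is $\Q$-semialgebraic if $M$ is. In particular, $S$ has density $\frac1q\sum_a\vol(\Omega_a)$.
\end{lemma}

For rational data, the arithmetic progressions in~\cite[Theorem 2]{LZV} are thus replaced by cut-and-project sets with algebraic slopes, at the cost of an error of density zero.

\begin{proposition}
Let $\cK$ be a family of $\Q$-semialgebraic closed convex cones that contains $\cL_3$, and let $S\subseteq\N$. Some set $T\approx S$ has a rational $\cK$-formulation if and only if~\eqref{eq:union} holds with algebraic generic vectors $\alpha^j$ and nonempty bounded rational $\cK$-sets $W_j$.
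\end{proposition}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:operations}, \ref{lem:algebraic} and~\ref{lem:technical}. For sufficiency we use the quadratic switch of~\cite[Proposition 1]{LZV}. With $\delta_j\in\{0,1\}$, $m_j\in\N$, integer vectors $u^j$ and $t\ge0$, impose
\[
x=\sum_j(a_j\delta_j+q_jm_j),\quad\sum_j\delta_j=1,\quad m_j^2\le\delta_jt,\quad(m_j\alpha^j-u^j,\delta_j)\in\hat W_j\quad\forall j.
\]
If $\delta_j=0$, the constraints with index $j$ say that $m_j=0$ and $u^j=0$. So the system represents the union in~\eqref{eq:union}, and Lemma~\ref{lem:algebraic} makes it rational.\qed
\end{proof}

\section{A hierarchy of cones over the natural numbers}\label{sec:hierarchy}

In this section we show that a formulation of a cut-and-project set needs cones that can describe its window, however many integer variables it uses. The midpoint lemma of~\cite{LZV} cannot give such a result, because all the sets involved are MICP representable.

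\begin{theorem}\label{thm:transfer}
Let $\cK$ be any family of closed convex cones, let $\alpha\in\R^k$ be generic and let $C\subset(0,1)^k$ be a convex body. The following are equivalent.
\begin{itemize}
\item[(a)] Some set $S\approx\cut(\alpha,C)$ has a $\cK$-formulation.
\item[(b)] $C$ is the closure of a $\cK$-set.
\end{itemize}
\end{theorem}
\begin{proof}
If $W$ is a $\cK$-set with closure $C$, then $\Int C\subseteq W\subseteq C$. Hence $\cut(\alpha,W)\approx\cut(\alpha,C)$, and~\eqref{eq:form} gives (a).

Assume (a) and apply Lemma~\ref{lem:torus}. By Lemma~\ref{lem:operations}, $\Omega_0$ is a finite union of $\cK$-sets. Put
\[
\Omega'=\set{t\in[0,1]^\ell:\fr(qt_1,\ldots,qt_k)\in C},
\]
so that $qm\in\cut(\alpha,C)$ exactly when $\fr(m\theta)\in\Omega'$. The set of $m$ for which $\fr(m\theta)$ lies in the symmetric difference of $\Omega_0$ and $\Omega'$ has density zero. Both sets are Jordan measurable, so by~\eqref{eq:weyl} they differ by a null set.

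Now intersect with the box $B=[0,1/q]^k\times[0,1]^{\ell-k}$. The set $E=\Omega'\cap B$ is the convex body $q^{-1}C\times[0,1]^{\ell-k}$. The set $\Omega_0\cap B$ is a finite union of $\cK$-sets. Let $V_1,\ldots,V_m$ be those with nonempty interior, the others being null. The sets $(\Int V_i)\setminus E$ and $(\Int E)\setminus\bigcup_i\overline{V_i}$ are open and null, hence empty. Therefore $E=\bigcup_i\overline{V_i}$, and $\conv\left(\bigcup_iV_i\right)$ is a $\cK$-set with closure $E$. Its image under $t\mapsto(qt_1,\ldots,qt_k)$ is a $\cK$-set with closure $C$.\qed
\end{proof}

For $r\ge1$, let $\cK_r$ consist of $\PSD{r}$ and all closed convex cones in $\R^r$. Then $\cK_1$-formulations are MILP formulations with real data, $\cK_2$-formulations have the same power as MISOCP formulations, and $\cK_3$ contains the exponential cone and the three-dimensional power cones. Let $\cK_{\mathrm{sdp}}=\set{\PSD{r}:r\ge1}$. For these families the closure in (b) can be dropped, by a standard duality argument (compare~\cite{GN}) that we give in the appendix.

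\begin{lemma}\label{lem:closure}
If $\cK=\cK_r$ or $\cK=\cK_{\mathrm{sdp}}$, then the closure of a $\cK$-set is a $\cK$-set.
\end{lemma}

We use two known results on convex sets.
\begin{itemize}
\item[(i)] If $r\ge2$ and $K$ is a finite product of closed convex cones, in each of which every chain of nonempty faces has at most $r$ members, then $\PSD{r}$ is not a linear image of the intersection of $K$ with a linear subspace. The hypothesis holds for $\R_+$ and for all members of $\cK_{r-1}$. This is due to Saunderson~\cite[Theorem 1.4, Example 1.3 and Section 2.2]{Saunderson} and extends~\cite{Fawzi,Averkov}.
\item[(ii)] The cone of nonnegative ternary sextic forms is not a $\cK_{\mathrm{sdp}}$-set. This is due to Scheiderer~\cite{Sch18}.
\end{itemize}

\begin{theorem}\label{thm:hierarchy}
The following hold, where the excluded formulations may have real data and any number of continuous and integer variables.
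\begin{itemize}
\item[(a)] For each $r\ge2$ there is a set $T_r\subseteq\N$ with a rational $\{\PSD{r}\}$-formulation such that no $S\approx T_r$ has a $\cK_{r-1}$-formulation.
\item[(b)] There is a set $T\subseteq\N$ with a $\Q$-semialgebraic MICP formulation such that no $S\approx T$ has a $\cK_{\mathrm{sdp}}$-formulation.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $k=\binom{r+1}2-1$. A rational affine bijection takes the matrices of trace one in $\PSD{r}$ to a convex body $C\subset(0,1)^k$. Put $T_r=\cut(\gamma_k,C)$. Formulation~\eqref{eq:form} and Lemma~\ref{lem:algebraic} give a rational formulation with one copy of $\PSD{r}$ and some copies of $\cL_3\cong\PSD{2}$, which is a rational section of $\PSD{r}$.

Suppose that some $S\approx T_r$ has a $\cK_{r-1}$-formulation. By Theorem~\ref{thm:transfer} and Lemma~\ref{lem:closure}, $C$ is a $\cK_{r-1}$-set. The cone $\hat C$ is linearly isomorphic to $\PSD{r}$, so Lemma~\ref{lem:operations} gives $\PSD{r}=\set{X:\exists y,\ A(X,y)\in K}$ with $K$ as in (i). If $A(X,y)=0$, then $\pm X\in\PSD{r}$ and so $X=0$. Thus $X$ is a linear function of $A(X,y)$, and $\PSD{r}$ is a linear image of the intersection of $K$ with the range of $A$. This contradicts (i).

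(b) The cone in (ii) is a closed, pointed, full-dimensional, $\Q$-semialgebraic cone in $\R^{28}$. It has a compact base cut out by a rational hyperplane, so it is isomorphic to $\hat C$ for a $\Q$-semialgebraic convex body $C\subset(0,1)^{27}$. Put $T=\cut(\gamma_{27},C)$. Formulation~\eqref{eq:form} is closed, convex and $\Q$-semialgebraic. A $\cK_{\mathrm{sdp}}$-formulation of some $S\approx T$ would, as above, make $C$ and $\hat C$ into $\cK_{\mathrm{sdp}}$-sets, contradicting (ii).\qed
\end{proof}

\begin{remark}
By (a), no finite family of cones can represent all subsets of $\N$ that have rational semidefinite formulations. The error allowed in Theorem~\ref{thm:hierarchy} cannot be raised from zero to a positive density for these sets. Indeed, replacing $C$ by a rational polytope inside it gives a rational MISOCP formulation, and a MILP formulation with real data, whose error has arbitrarily small density.
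\end{remark}

\section{Densities of sets with rational conic formulations}\label{sec:densities}

A real \textit{period} is the value of an absolutely convergent integral of a rational function with rational coefficients over a $\Q$-semialgebraic set~\cite{KZ}. The real periods form a countable ring that contains the real algebraic numbers, $\pi$, the logarithms of positive algebraic numbers and the values $\zeta(2),\zeta(3),\ldots$. Volumes of bounded $\Q$-semialgebraic sets are periods; see~\cite{RW} for their computation in the convex case. Conversely, Viu-Sos~\cite[Theorem 1.1]{ViuSos} proved that every positive period is the volume of a compact $\Q$-semialgebraic set.

This does not yet give a formulation, since the window must be convex. Cutting the set into pieces does not help when part of its boundary is concave. The following example shows what we do instead.

\begin{example}
The set $\set{(s,t)\in[0,1]^2:t(1+s)\ge1}$ is a rational SOC set of area $1-\log2$. Its complement in the square has area $\log2$, but is not a finite union of convex sets. Now add to $1/(1+s)$ the concave polynomial $-s^2+\frac32s-\frac5{12}$, whose integral over $[0,1]$ is zero. The region under the resulting graph is
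\[
W=\set{(s,t):0\le s\le1,\ \ 0\le t\le\frac7{12}+\frac s2-\frac{s^3}{1+s}}\subseteq[0,1]^2.
\]
It has area $\log2$. It is a rational SOC set, because for $s\ge0$ the inequality $s^3\le r(1+s)$ holds exactly when there are $a,b\ge0$ with $s^2\le ab$, $a^2\le r(1+s)$ and $b^2\le s$. Hence $\cut(\gamma_2,W)$ has a rational MISOCP formulation and density $\log2$.
\end{example}

For a general period we need an integrand on a cube that is regular enough to become concave after such a correction. We obtain one from the Bernstein--Sato equation, which Belkale and Brosnan~\cite{BB} applied to periods for a different purpose. Write $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:bernstein}
Let $n\ge1$ and $p_1,\ldots,p_r\in\Q[x_1,\ldots,x_n]$, and suppose that $X=\set{x:p_1(x)>0,\ldots,p_r(x)>0}$ is bounded. Then there is $p_0\in\Q[x_1,\ldots,x_n]$ such that
\[
\vol(X)=\int_{\R^n}p_0(x)\prod\nolimits_{i=1}^r(p_i(x))_+^2\,dx.
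\]
\end{lemma}
\begin{proof}
We may assume $X\ne\emptyset$, so that $p=p_1\cdots p_r$ is not constant. By the theorems of Bernstein~\cite{Bernstein} and Kashiwara~\cite{Kashiwara}, there are a monic polynomial $b(s)$ whose roots are negative rational numbers, and a linear differential operator $D(s)$ in $x$ with coefficients polynomial in $(s,x)$, such that
\[
D(s)\,p^{s+1}=b(s)\,p^s.
\]
Since $b\in\Q[s]$, this identity amounts to a rational linear system in the coefficients of $D(s)$, so we may take them rational. The operator $E(s)=D(s)D(s+1)$ satisfies $E(s)p^{s+2}=b(s)b(s+1)p^s$. Let $e$ be its order.

The polynomial $p$ is positive on $X$ and vanishes on its boundary. For $s>e$, the function equal to $p^{s+2}$ on $X$ and to zero elsewhere is therefore of class $C^e$, and it has compact support. Integration by parts gives
\begin{equation}\label{eq:parts}
b(s)b(s+1)\int_Xp^s\,dx=\int_XG(s,x)\,p^{s+2}\,dx,
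\end{equation}
where $G\in\Q[s,x]$ is the formal adjoint of $E(s)$ applied to the constant $1$. Both sides of~\eqref{eq:parts} are holomorphic for $\operatorname{Re}s>0$, so the identity holds for all $s>0$. By dominated convergence it holds at $s=0$. Since $b(0)b(1)\ne0$, we can take $p_0=G(0,x)/(b(0)b(1))$.\qed
\end{proof}

\begin{definition}
A function $F$ on a box with rational vertices is \textbf{tame} if there is a rational $\lambda\ge0$ such that $\lambda\norm x^2+F$ and $\lambda\norm x^2-F$ are both SOC functions.
\end{definition}

Any larger rational $\lambda$ then works too, and the tame functions on a given box form a vector space over $\Q$.

\begin{lemma}\label{lem:tame}
For $p_0,\ldots,p_r\in\Q[x_1,\ldots,x_n]$, the function $F=p_0\prod_{i=1}^r(p_i)_+^2$ is tame on every box $I$ with rational vertices.
\end{lemma}
\begin{proof}
We first show that rational polynomials are tame. They are spanned over $\Q$ by affine functions and the powers $(c\cdot x)^m$ with $c\in\Q^n$ and $m\ge2$. Scale $c$ so that $\norm c\le1$ and $|c\cdot x|\le1$ on $I$. With $\lambda=\binom m2$ we have
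\[
\lambda\norm x^2\pm(c\cdot x)^m=\left(\lambda(c\cdot x)^2\pm(c\cdot x)^m\right)+\lambda\left(\norm x^2-(c\cdot x)^2\right).
\]
The first term is an SOC function by Lemma~\ref{lem:power}. The second is a rational positive semidefinite quadratic form, hence a nonnegative rational combination of squares of rational linear forms, and so is an SOC function as well.

Next let $P=(p_0,\ldots,p_r)$, choose a rational $R>0$ with $P(I)\subseteq Y=[-R,R]^{r+1}$, and let $h(y)=y_0\prod_{i=1}^r(y_i)_+^2$. The signs of $y_1,\ldots,y_r$ divide $Y$ into $2^r$ closed boxes, and $h$ is a polynomial on each. For a large rational $\lambda$ and either choice of sign, $H=\lambda\norm y^2\pm h$ is therefore an SOC function on each of these boxes. It is also $C^1$ on $Y$. Along any segment in $Y$ its derivative is continuous and piecewise nondecreasing, so $H$ is convex on $Y$. Truncate its epigraph at a rational height above $\max_YH$. The result is convex and is a finite union of bounded rational SOC sets, so it is a rational SOC set by Lemma~\ref{lem:operations}. Adding the vertical ray shows that $H$ is an SOC function on $Y$.

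It remains to compose $H$ with $P$, which we do in the spirit of Hartman's theorem on differences of convex functions~\cite{Hartman}. Choose a rational $\mu$ such that all the functions $\mu\norm x^2\pm p_i$ are SOC functions on $I$. Then
\[
\psi_i(x,y)=|y_i-p_i(x)|+\mu\norm x^2=\max_{\eta=\pm1}\left(\eta y_i+\mu\norm x^2-\eta p_i(x)\right)
\]
is an SOC function on $I\times Y$. If $\kappa$ is a rational Lipschitz constant for $H$ on $Y$ in the $\ell_1$ norm, then
\[
H(P(x))+\kappa(r+1)\mu\norm x^2=\min_{y\in Y}\Big(H(y)+\kappa\sum\nolimits_{i=0}^r\psi_i(x,y)\Big),
\]
with the minimum attained at $y=P(x)$. Hence the left side is an SOC function. Finally, $\pm F=H(P(x))-\lambda\norm{P(x)}^2$, and the last term is a polynomial and therefore tame.\qed
\end{proof}

\begin{theorem}\label{thm:volume}
Every positive real period $\rho$ is the volume of a convex body $W\subset\R^k$, for some $k$, that is a rational SOC set. If $\rho<1$, one can take $W\subseteq[0,1]^k$.
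\end{theorem}
\begin{proof}
By the theorem of Viu-Sos and a rational translation and scaling, $\rho$ is a rational multiple of the volume of a $\Q$-semialgebraic subset of $I=[0,1]^n$, for some $n\ge1$. Split this subset according to the signs of the nonzero polynomials that define it. Up to a null set it is a finite disjoint union of sets $X\subseteq I$ as in Lemma~\ref{lem:bernstein}. Lemmas~\ref{lem:bernstein} and~\ref{lem:tame} now give a continuous tame function $F$ on $I$ with $\int_IF=\rho$. Fix a rational $\lambda$ such that $\Phi=\lambda\norm x^2-F$ is an SOC function.

The function $F-\lambda(\norm x^2-n/3)$ is concave and has integral $\rho$, but it may take negative values. We flatten it by averaging. For an integer $N\ge1$ put
\[
f_N(x)=\frac1{N^n}\sum_{c\in\{0,\ldots,N-1\}^n}F\Big(\frac{x+c}N\Big)-\frac\lambda{N^2}\Big(\norm x^2-\frac n3\Big),\qquad x\in I.
\]
This function has three properties. First, $\int_If_N=\rho$, since $\int_I\norm x^2dx=n/3$. Second, $-f_N$ differs from $N^{-n}\sum_c\Phi((x+c)/N)$ by a rational affine function, so it is an SOC function. Third, $f_N\to\rho$ uniformly on $I$, because its first term is a Riemann sum of the continuous function $F$ on the grid of mesh $1/N$.

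Choose $N$ so large that $f_N>0$ on $I$, and also $f_N<1$ if $\rho<1$. Then $W=\set{(x,t):x\in I,\ 0\le t\le f_N(x)}$ has the required properties.\qed
\end{proof}

\begin{theorem}\label{thm:density}
For $\rho\in[0,1]$ the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ is the density of a subset of $\N$ with a rational MISOCP formulation.
\item[(b)] $\rho$ is the density of a subset of $\N$ with a $\Q$-semialgebraic MICP formulation.
\item[(c)] $\rho$ is a period.
\end{itemize}
If these hold and $\rho<1$, the set in (a) can be chosen to contain no infinite arithmetic progression.
\end{theorem}
\begin{proof}
A rational MISOCP formulation is $\Q$-semialgebraic, so (a) implies (b). Under (b), Lemma~\ref{lem:torus} gives $\rho=\frac1q\sum_a\vol(\Omega_a)$ with bounded $\Q$-semialgebraic sets $\Omega_a$, which proves (c).

Assume (c). The sets $\{0\}$ and $\N$ settle the cases $\rho=0$ and $\rho=1$. Otherwise take $W\subseteq[0,1]^k$ from Theorem~\ref{thm:volume} and let $S=\cut(\gamma_k,W)$. This set has density $\rho$, and it has a rational MISOCP formulation by~\eqref{eq:form} and Lemma~\ref{lem:algebraic}. For integers $a\ge0$ and $q\ge1$ the vector $q\gamma_k$ is generic, so $\set{m:a+qm\in S}$ has density $\rho<1$ by~\eqref{eq:weyl}. Hence $S$ does not contain $a+q\N$.\qed
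\end{proof}

\begin{remark}
Questions about the modeling power of rational data thus contain questions of transcendental number theory. For instance, a rational MISOCP formulation can represent a set of density $1/\pi$ if and only if $1/\pi$ is a period, which Kontsevich and Zagier~\cite{KZ} expected to be false.
\end{remark}

\section{Proof of Lemma~\ref{lem:technical}}\label{sec:proof}

The proof either eliminates an integer variable or applies the flatness theorem. Xu, Wei and Yu~\cite{XWY} use this dichotomy for bounded sets. Here $x$ is unbounded, so we first separate the integer variables that stay within bounded distance of a multiple of $x$, and apply flatness only to the others. We need two facts.

\begin{itemize}
\item[(R)] If a convex set $G$ is unbounded and has nonempty interior, then there is $r\ne0$ with $\Int G+\R_+r\subseteq\Int G$; see~\cite[Section 8]{Rockafellar}. We call $r$ a recession direction of $\Int G$.
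\item[(F)] For each $m\ge1$ there is a constant $\omega$ such that every convex set $G\subseteq\R^m$ with nonempty interior and no integer point has width at most $\omega$ along some $c\in\Z^m\setminus\{0\}$, that is, $\sup_{v,v'\in G}c\cdot(v-v')\le\omega$.
\end{itemize}
For convex bodies, (F) is Khinchine's flatness theorem; see~\cite{KL}. The general case follows by exhausting $\Int G$ with an increasing sequence of convex bodies. These contain a common ball, so only finitely many vectors $c$ can occur.

\begin{proof}[of Lemma~\ref{lem:technical}]
For a convex set $P\subseteq\R_+\times\R^d$, not necessarily closed, let $S(P)=\proj_x(P\cap\Z^{1+d})$. We have $S=S(P)$ for $P=\proj_{x,z}(M)\cap\{x\ge0\}$. It is therefore enough to prove the statement for $S(P)$, with $P$ in place of $M$. We use induction on $d$.

\medskip\noindent\textit{Case 1: the integer points of $P$ lie on finitely many rational hyperplanes.}
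Let $H$ be one of these hyperplanes that contains an integer point. If $x$ is constant on $H$, as it must be when $d=0$, then $H$ contributes at most one element to $S(P)$. Otherwise the values of $x$ on $H\cap\Z^{1+d}$ form a class $a+q\Z$ with $0\le a<q$. There is then an integer affine map $\varphi$ that takes $\Z\times\Z^{d-1}$ bijectively to $H\cap\Z^{1+d}$ and whose first coordinate is $(x',z')\mapsto a+qx'$. The contribution of $H$ is $a+qS(P')$ with $P'=\varphi^{-1}(P)\cap\{x'\ge0\}$. We apply the induction hypothesis to each $P'$ and take the union.

\medskip\noindent\textit{Case 2: they do not.}
Then $P$ has nonempty interior and no nonzero integer linear form is bounded on $P$. In particular $x$ is unbounded on $P$. Let
\[
\Lambda=\set{c\in\Z^d: c\cdot z-\beta x\text{ is bounded on }P\text{ for some }\beta\in\R}.
\]
This is the set of integer points of a linear subspace. After a unimodular change of $z$ we may write $z=(u,v)\in\R^k\times\R^{d-k}$ with $\Lambda=\Z^k\times\{0\}$. There is then a unique $\alpha\in\R^k$ for which $w=x\alpha-u$ is bounded on $P$. If $P$ is $\Q$-semialgebraic, uniqueness implies that $\alpha$ is algebraic. The vector $\alpha$ is generic, because an integer relation $c\cdot\alpha=c_0$ would make the integer form $c_0x-c\cdot u=c\cdot w$ bounded on $P$.

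Let $Q$ be the set $P$ in the coordinates $(x,w,v)$, and put
\[
W=\proj_w(Q),\qquad D=\proj_{x,w}(Q),\qquad Q(x,w)=\set{v:(x,w,v)\in Q}.
\]
The set $W$ is bounded and convex, has nonempty interior, and is derived from $P$ in the required way. Clearly $S(P)\subseteq\cut(\alpha,W)$.

\smallskip\noindent\textit{Claim. For every compact $W'\subseteq\Int W$ there is $x_0$ such that $Q(x,w)$ contains an integer point for all $x\ge x_0$ and $w\in W'$.}

\smallskip
The claim implies that all but finitely many elements of $\cut(\alpha,W)\setminus S(P)$ lie in $\cut(\alpha,W\setminus W')$. For convex $W'$ the latter set has density at most $\vol(W\setminus W')$, which can be made arbitrarily small. So the claim gives $S(P)\approx\cut(\alpha,W)$ and finishes the proof.

To prove the claim, note that $D\subseteq\R_+\times W$ is unbounded, so by (R) the vector $(1,0)$ is a recession direction of $\Int D$. Since $\Int W=\proj_w(\Int D)$, compactness shows that for every compact $W''\subseteq\Int W$,
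\begin{equation}\label{eq:cylinder}
[x_1,\infty)\times W''\subseteq D\quad\text{for some }x_1.
\end{equation}
If $k=d$, this is the claim. Let $k<d$, and suppose that there are $\xi_i\to\infty$ and $w_i\in W'$ such that $Q(\xi_i,w_i)$ has no integer point.

Choose $\varepsilon\in(0,1)$ so small that the compact set $W''=(W'-\varepsilon\overline W)/(1-\varepsilon)$ lies in $\Int W$. Fix any $(x,w)\in D$. By~\eqref{eq:cylinder}, the point $((\xi_i,w_i)-\varepsilon(x,w))/(1-\varepsilon)$ lies in $D$ for all large $i$. Convexity of $Q$ then gives
\begin{equation}\label{eq:translate}
Q(\xi_i,w_i)\text{ contains a translate of }\varepsilon Q(x,w)\text{ for all large }i.
\end{equation}
Apply this first to a fiber $Q(x,w)$ with nonempty interior. For all large $i$, the set $Q(\xi_i,w_i)$ contains a ball of some fixed radius $\delta>0$. By (F) it has width at most $\omega$ along a nonzero integer vector $c_i$, and so $2\delta\norm{c_i}\le\omega$. Passing to a subsequence, we may assume that all $c_i$ equal one vector $c$. Now~\eqref{eq:translate} shows that \textit{every} nonempty fiber $Q(x,w)$ has width at most $\omega/\varepsilon$ along $c$.

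Consider $G=\set{(x,w,c\cdot v):(x,w,v)\in Q}$. It is convex and unbounded, has nonempty interior, and its fibers over $(x,w)$ have length at most $\omega/\varepsilon$. A recession direction of $\Int G$ has $w$-component zero because $W$ is bounded. Its $x$-component is nonnegative, and is nonzero because the fibers are bounded. So we may take it to be $(1,0,\beta)$. Let
\[
G'=\set{(w,s-\beta x):(x,w,s)\in\Int G},
\]
which is open and convex. By moving along $(1,0,\beta)$, any two points of $G'$ with the same $w$ can be lifted to points of $\Int G$ with the same $(x,w)$. Hence the fibers of $G'$ over $w$ have length at most $\omega/\varepsilon$. As $W$ is bounded, $G'$ has no recession direction, so it is bounded by (R). Since $\Int G$ is dense in $G$, the form $c\cdot v-\beta x$ is bounded on $P$. Thus $(0,c)\in\Lambda=\Z^k\times\{0\}$, a contradiction.\qed
\end{proof}

\section*{Appendix}
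\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:operations}}

Linear equations are pairs of linear inequalities, so the first assertion follows by combining constraints and adding auxiliary variables. Let $W=\set{w:\exists y,\ A(w,y)-b\in K}$ be nonempty and bounded. We claim that
\[
\hat W=\set{(w,t):t\ge0,\ \exists y,\ A(w,y)-tb\in K}.
\]
For $t>0$ the condition on the right says that $w/t\in W$. For $t=0$ it holds at $w=0$, and it implies $W+\R_+w\subseteq W$, which forces $w=0$. This proves the claim. Finally, $\conv\left(\bigcup_iW_i\right)=\{w:(w,1)\in\hat W_1+\cdots+\hat W_m\}$. Apart from $0$, $\pm1$ and the coefficients of the affine maps, no new data are introduced.\qed

\subsection{Proof of Lemma~\ref{lem:algebraic}}

Let $\beta$ be a real algebraic number with minimal polynomial $p$, and let $f=p^2$. For a rational $\delta>0$ choose a rational $a$ with $|a-\beta|<\delta$, and expand $f(a+\delta s)=\sum_mc_m\delta^ms^m$. As $\delta\to0$, the rational numbers $c_m$ stay bounded and $c_2\to p'(\beta)^2>0$. So for small $\delta$ we have
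\[
c_2\delta^2\ge\sum\nolimits_{m\ge3}\binom m2|c_m|\delta^m,
\]
and $\beta$ is the only root of $p$ in $I=[a-\delta,a+\delta]$. Up to an affine function, $f(a+\delta s)$ is then a nonnegative rational combination of $s^2$ and the polynomials in Lemma~\ref{lem:power}. Hence $f$ is an SOC function on $I$, and $\{\beta\}=\set{s\in I:f(s)\le0}$ is a rational SOC set.

By Lemma~\ref{lem:operations}, the ray $\set{(\beta t,t):t\ge0}$ is a rational SOC set. So is the line $\set{(\beta t,t):t\in\R}$, which is the set of differences of points on the ray. In a system with algebraic data we can therefore replace each constant $\beta$, and each product of $\beta$ with a variable, by a new continuous variable subject to rational second-order cone constraints.\qed

\subsection{Proof of Lemma~\ref{lem:torus}}

Take the representation~\eqref{eq:union}. Extend $1,\alpha_1,\ldots,\alpha_k$ to a basis $1,\theta_1,\ldots,\theta_\ell$ of the rational vector space spanned by these numbers and the coordinates of all the $\alpha^j$. Choose a common multiple $q$ of the $q_j$ such that $(q/q_j)\alpha^j=B_j\theta+e^j$ with integer matrices $B_j$ and integer vectors $e^j$.

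Fix $0\le a<q$. The $j$th set in~\eqref{eq:union} can meet $a+q\N$ only if $q_j$ divides $a-a_j$. For such $j$ put $b^j=((a-a_j)/q_j)\alpha^j$. For all large $m$, the number $a+qm$ belongs to the $j$th set exactly when $\fr(m\theta)$ belongs to
\[
V_{j,u}=\set{t\in[0,1]^\ell:b^j+B_jt-u\in W_j}
\]
for some integer vector $u$. Each $V_{j,u}$ is convex and derived from $M$, and is $\Q$-semialgebraic if $M$ is. Only finitely many of them are nonempty, because the $W_j$ are bounded. Let $\Omega_a$ be their union. The formula for the density follows from~\eqref{eq:weyl}.\qed

\subsection{Proof of Lemma~\ref{lem:closure}}

We first note that the dual cone of a nonempty face of a member of $\cK\cup\{\R_+\}$ is a $\cK$-set. This is clear for $\R_+$ and for the cones in $\R^r$ that belong to $\cK_r$. A face of $\PSD{r}$ has the form $\{UXU^T:X\in\PSD{r}\}$ for an $r\times r$ matrix $U$, and its dual is $\{Y:U^TYU\in\PSD{r}\}$.

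Let $W=\set{w:\exists y,\ A_1w+A_2y-b\in K}$ be a nonempty $\cK$-set, translated so that $0\in W$. Let $F$ be the smallest face of $K$ that contains all feasible values of $A_1w+A_2y-b$. One of these values lies in the relative interior of $F$. Conic duality therefore holds with dual attainment~\cite[Corollary 31.2.1]{Rockafellar}, and the polar $W^\circ=\set{c:c\cdot w\le1\ \forall w\in W}$ equals
\[
\set{c:\exists\lambda\in F^*,\ A_1^T\lambda=-c,\ A_2^T\lambda=0,\ -b\cdot\lambda\le1}.
\]
Since $F$ is a product of faces of the factors of $K$, the cone $F^*$ is a $\cK$-set, and hence so is $W^\circ$. Applying this twice shows that $\overline W=W^{\circ\circ}$ is a $\cK$-set.\qed

\end{document}
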